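# ModAirFL: A Two-Thirds Law for Short-Block Entrywise Over-the-Air Aggregation Without CSI under Zero-Mean Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air federated learning (NCAirFL) is designed for zero-mean fading of arbitrary law, but its detection error does not vanish as the number $n$ of devices grows. This paper determines how far that error can be reduced when the fading is i.i.d. with a known law and each entry is aggregated separately, using a polylogarithmic number of channel uses. For every law, an explicit functional of the characteristic function gives the optimal speedup up to polylogarithmic factors. The converse allows arbitrary encoders, detectors and feedback. At fixed SNR, the speedup is $n^{2/k+o(1)}$ for almost every zero-mean law with $k\ge3$ states, and no zero-mean law sustains an exponent above $2/3$ for all large $n$. For an explicit three-state law, the proposed scheme, *ModAirFL*, attains an average squared gradient norm of $\mathcal O\big(\sqrt{\log n/(n^{2/3}T)}+\log n/T\big)$ in $T$ rounds, for smooth non-convex objectives with bounded stochastic gradients.

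## I. Introduction

Over-the-air federated learning (AirFL) uses a multiple-access channel to add the updates of many devices. Coherent implementations need channel state information (CSI) to align the signals. Energy detection removes this requirement, because received energies add in expectation [3], [4].

Wen, Michelusi, Simeone and Xing [1] combined energy detection with dithering and error feedback. Their scheme, NCAirFL, converges at rate $\mathcal O(1/\sqrt T)$ under zero-mean fading. The journal version [2] specifies that the fading is proper, has a finite fourth moment, and is independent across rounds. In both versions, the detection term of the bound does not vanish as $n\to\infty$. The detector itself is responsible: for every zero-mean, unit-variance law, the normalized energy $|\sum_i h_i|^2/n$ has variance at least $1-1/n$. This leaves two questions: (*i*) can another CSI-free scheme benefit from many devices under zero-mean fading, and (*ii*) if so, by how much?

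Recent works refine the mapping from data to energy [5], [6], while retaining square-law detection. In type-based detection, zero-mean fading is known to limit the useful number of simultaneous transmitters [7].

The closest ideas for an improvement come from network information theory. Compute-and-forward adds signals modulo a lattice [8], and its performance depends on Diophantine properties of the known channel gains [9]. Real interference alignment overcomes finite-state uncertainty at the transmitter when the receivers know the channel [10], [11], and this gain disappears for bounded densities [12]. Those alignment results concern the high-SNR limit. Here the SNR may be fixed, $n$ grows, and no terminal knows the channel.

This paper answers both questions for schemes that aggregate each entry separately over a short block. We propose *ModAirFL*, whose detector reads the received signal modulo a period, and prove a converse for every fading law. Together they show that the largest speedup exponent a zero-mean law can sustain at fixed SNR is exactly $2/3$. It is attained by a three-state law that meets the channel assumptions of both [1] and [2]. For symmetric laws, and for zero-mean laws with a density, the speedup is at most polylogarithmic.

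## II. System Model

We consider $n\ge2$ active devices and one edge server. We write $\mathrm j=\sqrt{-1}$. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

### A. Learning Protocol

The devices minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. In each iteration, they compute stochastic gradients at the current model. The server estimates the average gradient, takes a step, and broadcasts the new model without error. As in [1], one communication round provides $d$ subcarriers.

### B. Communication Model

After path-loss inversion and noise normalization, one channel use gives
$$y=\sum_{i=1}^n h_ix_i+z,\qquad z\sim\mathcal{CN}(0,1).$$
The coefficients $h_i$ have a common known law $\nu$ with $\mathbb E|h|^2=1$. They are independent across devices and rounds, and their values are unknown to all terminals. The uses that serve one entry are placed in different rounds, so correlation across subcarriers is unrestricted. Every device has average receive SNR at most $P>0$.

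An *$N$-use aggregator* estimates $\bar v=\frac1n\sum_i v_i$ from inputs $v_i\in[-1,1]$. The symbol $x_{i,t}$ may be any measurable function of $v_i$, private randomness, a shared seed, and the past outputs $y_1,\dots,y_{t-1}$. The energies $\mathcal E_i=\sum_{t=1}^N|x_{i,t}|^2$ must satisfy $\mathbb E\,\mathcal E_i\le NP$ for every input vector. The server forms $\hat v$ from the outputs and the seed, and
$$\mathrm{MSE}=\sup_{v_1,\dots,v_n}\mathbb E(\hat v-\bar v)^2 .$$
An aggregator is *open-loop* if its symbols ignore past outputs and it meets the power constraint for every value of the seed.

Even an ideal link leaves a sampling error of order $1/n$ when the inputs are random. We therefore define the optimal *speedup* as
$$\mathsf G_N=\big(\inf \mathrm{MSE}+1/n\big)^{-1},$$
where the infimum is over $N$-use aggregators.

## III. Modulo-Detection AirFL (ModAirFL)

For $\xi\in\mathbb C$, let
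$$\varphi(\xi)=\mathbb E\,e^{\mathrm j\Re(h\xi)},\qquad \beta(\xi)=\Im\varphi(\xi),\qquad \gamma(\xi)=1-\Re\varphi(\xi).$$
Our results are stated in terms of
$$K=\max_{\xi\in\mathbb C}\frac{|\beta(\xi)|}{\gamma(\xi)+(1+|\xi|^2/P)/n},\qquad S=1+K^2. \tag{1}$$
The maximum exists because the ratio is continuous and vanishes at infinity. Since $\beta^2\le2\gamma$, we have $K\le\sqrt{n/2}$.

The quantity $K$ is a power-limited relative of the angular ratio in the theory of convolution powers [13]. It is large when an affordable amplitude makes the channel states produce nearly the same small, nonzero residue modulo $2\pi$. Such residues add coherently even if $\mathbb Eh=0$.

Suppose $K>0$. Fix a maximizer $\xi$ with $\beta=\beta(\xi)>0$, and write $\gamma=\gamma(\xi)$. For a frequency $s\in(0,K/4]$, set
$$\varepsilon=\frac{s}{n\beta},\qquad a=2\varepsilon\gamma,\qquad \tau=\sqrt{3\varepsilon|\xi|^2/P},$$
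$$q_i=\frac{1-e^{-a}\cos(sv_i/n)}{\gamma},\qquad q_i'=\frac{e^{-a}\sin(sv_i/n)}{\beta}.$$
Device $i$ sends $\pm\xi/\tau$ with probabilities $(q_i\pm q_i')/2$ and is otherwise silent. The server computes
$$Z_s=e^{\lambda+\mathrm j\tau\Re y},\qquad \lambda=na+\tau^2/4 .$$

**Lemma III.1 (Phase statistic).** *The probabilities above are valid, $\mathbb E|x_i|^2\le P$, and*
$$\mathbb EZ_s=e^{\mathrm js\bar v},\qquad \mathbb E|Z_s-e^{\mathrm js\bar v}|^2\le 8s/K.$$

*Proof.* Since $K\le n\beta$ and $\gamma\le2$, we have $\varepsilon\le1/4$ and $a\le1$. Using $a/2\le1-e^{-a}\le a$ and $\beta^2\le2\gamma$,
$$|q_i'|\le\varepsilon\le q_i\le\frac{a+\varepsilon^2\beta^2/2}{\gamma}\le3\varepsilon .$$
This proves validity and the power bound. Next,
$$\mathbb Ee^{\mathrm j\tau\Re(h_ix_i)}=1-q_i\gamma+\mathrm jq_i'\beta=e^{-a+\mathrm jsv_i/n},$$
and the noise contributes a factor $e^{-\tau^2/4}$. This gives the mean. By (1), $\lambda\le2\varepsilon n\beta/K=2s/K\le1/2$. Hence the variance is $e^{2\lambda}-1\le4\lambda\le8s/K$. ∎

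A high frequency gives precision but wraps around. Algorithm 1 resolves the ambiguity with dyadic frequencies, as in Kitaev's phase estimation [14]. It then removes the bias with a telescoping series whose tail is sampled at random, following [15]. Let
$$s_l=2^{-l}K/4,\qquad J=\min\{l\ge0:s_l\le1\}.$$

> **Algorithm 1: ModAirFL aggregation of one entry**
>
> 1. For $l=0,\dots,J$, obtain five independent copies of $Z_{s_l}$. Call $x\in[-1,1]$ *consistent at level $l$* if at least three copies lie within $1/2$ of $e^{\mathrm js_lx}$.
> 2. Find the smallest $l_0\in\{0,\dots,J+1\}$ for which some point is consistent at all levels $l_0,\dots,J$. Let $\tilde v$ be the least such point.
> 3. Let $A_l=\Im(e^{-\mathrm js_l\tilde v}Z_{s_l})$ and $D_l=(2/s_l)A_lA'_{l+1}A''_{l+1}$. Every factor, in every occurrence, comes from a fresh channel use.
> 4. Draw $\Lambda\ge1$ from the seed with $\Pr(\Lambda=m)=\pi_m=\frac12(2/3)^m$. Output
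> $$\hat v=\tilde v+\frac{A_0}{s_0}+\sum_{l=1}^JD_l+\frac{D_{J+\Lambda}}{\pi_\Lambda}.$$

The transmissions do not depend on $\tilde v$, so the algorithm is open-loop.

## IV. Convergence Analysis and Converse

We first bound the aggregation error.

**Theorem IV.1 (Aggregation).** *If $K>0$, Algorithm 1 takes $N_0=8J+9\le4\log_2n+9$ channel uses. It is exactly unbiased for every input vector, and $\mathrm{MSE}\le C/K^2$.*

*Proof.* See Appendix A. ∎

For learning, we make two assumptions. The second strengthens the second-moment bound of [1] to an almost-sure bound.

**Assumption 1 (Smoothness).** The function $f$ is $L$-smooth, and $f(\boldsymbol\theta^{(0)})-\inf f\le\Delta$.

**Assumption 2 (Bounded gradients).** Given the past, the stochastic gradients are unbiased, independent across devices, and of norm at most $G$.

We use Kashin's representation [16]. For every $d$, there is a matrix $\mathbf U\in\mathbb R^{d\times2d}$ with $\mathbf U\mathbf U^T=\mathbf I$ such that every $\mathbf g$ equals $\mathbf U\mathbf a$ for some $\mathbf a$ with $\|\mathbf a\|_\infty\le C\|\mathbf g\|/\sqrt d$. ModAirFL applies Algorithm 1 to each of the $2d$ rescaled coefficients, and the server multiplies the result by $\mathbf U$. One iteration thus takes $2N_0$ rounds, each with the bandwidth and power of NCAirFL.

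**Theorem IV.2 (Convergence).** *Suppose that Assumptions 1–2 hold, $K\ge1$, and $T\ge2N_0$. With a suitable constant learning rate, the $T'=\lfloor T/(2N_0)\rfloor$ iterations completed in $T$ rounds satisfy*
$$\frac1{T'}\sum_{t=0}^{T'-1}\mathbb E\|\nabla f(\boldsymbol\theta^{(t)})\|^2\le
\underbrace{C\frac{N_0L\Delta}{T}}_{\text{Initialization error}}+\underbrace{C\sqrt{\frac{N_0L\Delta G^2}{ST}}}_{\text{Detection and SGD error}} .$$

*Proof.* By Theorem IV.1, the gradient estimate is unbiased with variance at most $G^2/n+CG^2/K^2$. This is at most $V=CG^2/S$ after enlarging $C$. For $\eta\le1/L$, the standard descent argument [17] gives
$$\mathbb Ef(\boldsymbol\theta^{(t+1)})\le \mathbb Ef(\boldsymbol\theta^{(t)})-\tfrac\eta2\mathbb E\|\nabla f(\boldsymbol\theta^{(t)})\|^2+\tfrac12\eta^2LV.$$
Sum over $t$ and take $\eta=\min\{1/L,\sqrt{\Delta/(LVT')}\}$. ∎

The bounds in [1], [2] are at best of order $\sqrt{L\Delta G^2/T}$. Theorem IV.2 divides this term by $\sqrt{S/N_0}$. The next result shows that $S$ is the right factor for aggregation.

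**Theorem IV.3 (Converse).** *Let $\nu$ be any law with $\mathbb E|h|^2=1$. Put $\ell=\ln(e+nN(1+P))$ and $I=SN^7\ell^5$.*

*(a) Every $N$-use aggregator, with or without feedback or bias, satisfies $\mathrm{MSE}+1/n\ge c/I$.*

*(b) Let $d=1$, and let the sample loss be $\psi(\theta)-v\theta$. Here $\psi'$ clips $\theta$ to $[-1,1]$, and $v=\pm1$ has unknown mean $\mu$. In each of $T'$ iterations, every device feeds one fresh sample to an open-loop $N$-use aggregator, which the server may choose adaptively. If devices keep no private state between iterations, every server output $\hat\theta$ satisfies*
$$\sup_\mu\mathbb E|f'(\hat\theta)|^2\ge c/(T'I).$$

*Proof.* See Appendix B. ∎

Use Theorem IV.1 when $K\ge1$, and the estimate $\hat v=0$ otherwise. Together with part (a), this gives
$$cS\le\mathsf G_N\le CN^7\ell^5S\qquad\text{for every law and every }N\ge4\log_2n+9. \tag{2}$$
When $K\ge1$, averaging $T'$ outputs of Algorithm 1 attains $C/(T'S)$ in part (b). For polylogarithmic $N\ge N_0$, that part is therefore tight up to logarithms at every horizon $T'$.

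## V. Speedup under Zero-Mean Fading

We now evaluate $S$. In this section and in Appendices C–D, constants may depend on $\nu$, and on $P$ when $P$ is fixed.

"Almost every" zero-mean law with $k$ states refers to the following measure. The probability vector $\mathbf p$ has a uniformly random direction in the positive orthant. The state vector $\boldsymbol\chi$ is standard complex Gaussian on $\{\boldsymbol\chi\in\mathbb C^k:\mathbf p\cdot\boldsymbol\chi=0\}$ and is then scaled so that $\mathbb E|h|^2=1$.

**Theorem V.1 (Zero-mean laws).** *Suppose that $\mathbb Eh=0$.*

*(a) If $\nu$ is symmetric, or has a component with a density on $\mathbb C$, or has finitely many states with rational probabilities, then $S=\mathcal O(1)$ uniformly in $n$ and $P$.*

*(b) If $\nu$ has three non-collinear states with probabilities proportional to $(1,2^{1/3},2^{2/3})$, then $S=\Theta(\min\{n,(nP)^{2/3}\})$ for $nP\ge1$.*

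*(c) For fixed $P$ and $k\ge3$, almost every $k$-state law has $S=n^{2/k+o(1)}$.*

*(d) For every $\nu$, fixed $P$ and $\eta>0$, we have $S\le n^{2/3+\eta}$ for infinitely many $n$.*

*Proof.* See Appendices C and D. ∎

Combining (2) with parts (b) and (d) gives the result in the title.

**Corollary V.1 (Two-thirds law).** *If $P$ is fixed and $4\log_2n+9\le N=n^{o(1)}$, then*
$$\max_{\nu:\ \mathbb Eh=0}\ \liminf_{n\to\infty}\frac{\log\mathsf G_N}{\log n}=\frac23 .$$

The law in part (b) can be chosen proper, as [2] requires. Take $\mathbf 1,\mathbf a,\mathbf b\in\mathbb R^3$ orthonormal for the $\mathbf p$-weighted inner product, and let $\boldsymbol\chi=(\mathbf a+\mathrm j\mathbf b)/\sqrt2$. Then $\mathbb Eh=\mathbb Eh^2=0$ and $\mathbb E|h|^2=1$.

Table I collects the cases. Its last row follows from choosing $\xi=\overline{\mathbb Eh}/\sqrt n$ in (1).

**Table I. The factor $S$ at fixed SNR**

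| Fading law | $S$ |
|---|---|
| Rayleigh, or any symmetric law | $1$ |
| Zero mean, with a density | $\Theta(1)$ |
| Zero mean, finitely many equiprobable states | $\Theta(1)$ |
| Zero mean, almost every $k$-state law, $k\ge3$ | $n^{2/k+o(1)}$ |
| Zero mean, the law in part (b) | $\Theta(n^{2/3})$ |
| Nonzero mean | $\Theta(n)$ |

**Remark V.1.** Part (d) cannot be extended to all large $n$. Let $h=(X-p)/\sqrt{p(1-p)}$, where $X$ is Bernoulli and its parameter $p$ is a Liouville number. For each $m$, there are arbitrarily large integers $q$ for which the distance $\delta$ from $qp$ to $\mathbb Z$ is at most $q^{-m}$. Taking $\xi=2\pi q\sqrt{p(1-p)}$ and $n=\lceil q^2/\delta^2\rceil$ gives $S\ge c\delta^{-2}\ge cn^{m/(m+1)}$.

**Remark V.2.** The polynomial gains need precisely specified states. An independent $\mathcal{CN}(0,\varsigma^2)$ scattered component multiplies $\varphi$ by $e^{-\varsigma^2|\xi|^2/4}$. The construction for part (b) survives while $\varsigma^2\le1/(nP)$. For fixed $\varsigma>0$, the gain saturates by part (a).

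## VI. Conclusions

For short-block entrywise aggregation without CSI, the functional (1) determines the optimal speedup up to logarithms for every fading law. Zero-mean fading permits a polynomial improvement over NCAirFL, and the largest sustainable exponent at fixed SNR is $2/3$. The converse weakens polynomially with the block length, so it does not settle long codes that mix many entries, or protocols that accumulate gradients over many iterations. We also do not claim that the dependence on $T$ in Theorem IV.2 is optimal.

## Appendix

### A. Proof of Theorem IV.1

The algorithm takes $5(J+1)+1+3J+3=8J+9$ uses, and $K\le\sqrt{n/2}$ gives $J\le\frac12\log_2n$. By Lemma III.1, $Z_{s_l}$ has variance at most $2^{1-l}$. Let $u=\bar v-\tilde v$, so that $|u|\le2$.

*Coarse estimate.* By Chebyshev's inequality and a union bound over triples, $\bar v$ is inconsistent at level $l$ with probability at most $10\cdot8^{3-l}$. Let $l_*\le J+1$ be the smallest index such that $\bar v$ is consistent at levels $l_*,\dots,J$. Then $\tilde v$ is also consistent at these levels.

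At each such level, the two points share a copy, so $|e^{\mathrm js_lu}-1|\le1$. Thus $s_lu$ lies within $\pi/3$ of $2\pi\mathbb Z$. Starting from $|s_Ju|\le2$, downward induction gives $|s_lu|\le\pi/3$ for $l_*\le l\le J$. Hence $|u|\le(\pi/3)2^{l_*}/s_0$, which also holds when $l_*=J+1$. Since $l_*=l+1$ requires inconsistency at level $l$,
$$\mathbb Eu^2\le Cs_0^{-2}\Big(1+\sum_{l\ge0}4^l8^{-l}\Big)\le C/K^2 .$$

*Correction.* Condition on $\tilde v$. Then $\mathbb EA_l=\sin(s_lu)$, and
$$\mathbb ED_l=\frac{2}{s_l}\sin(s_lu)\sin^2\frac{s_lu}{2}=\frac{\sin(s_lu)}{s_l}-\frac{\sin(s_{l-1}u)}{s_{l-1}} .$$
Therefore $\mathbb EA_0/s_0+\sum_{l\ge1}\mathbb ED_l=u$.

For $l\ge1$, the three factors of $D_l$ are independent. Their means are at most $b=\min\{1,s_l|u|\}$ in modulus, and their variances are at most $\sigma^2=2^{1-l}\le1$. Their product has variance at most $(b^2+\sigma^2)^3-b^6\le6b^2\sigma^2+\sigma^6$, so
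$$\operatorname{Var}D_l\le48\cdot2^{-l}(u^2+s_0^{-2}).$$
Also, $|\mathbb ED_{J+m}|\le s_{J+m}^2|u|^3/2\le2\cdot4^{-m}|u|$. Since $\sum_m2^{-m}/\pi_m<\infty$, the last term of $\hat v$ has second moment at most $C(u^2+s_0^{-2})$, and its mean is $\sum_{l>J}\mathbb ED_l$.

Thus $\hat v$ has conditional mean $\bar v$ and conditional variance at most $C(u^2+K^{-2})$. Averaging over $\tilde v$ completes the proof. ∎

### B. Proof of Theorem IV.3

We show that the output density depends smoothly on the input mean, on a scale of about $1/(1+K)$. The first step extends (1) to products.

**Lemma B.1.** *For $m\ge2$ and $\Phi=\prod_{t=1}^m\varphi(\xi_t)$,*
$$|\Im\Phi|\le3m(1+K)(1-\Re\Phi)+\frac Kn\Big(1+\frac{|\sum_t\xi_t|^2}{P}\Big).$$

*Proof.* Let $V_t=e^{\mathrm j\Re(h\xi_t)}$, with one common $h$. Put $\sigma_t^2=\operatorname{Var}V_t=1-|\varphi(\xi_t)|^2$ and $\Psi=\mathbb E\prod_tV_t=\varphi(\sum_t\xi_t)$.

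The standard deviation of a variable $V$ is $\|V-V'\|_{L^2}/\sqrt2$, where $V'$ is an independent copy. It is therefore subadditive over products of unit-modulus variables. Separating one factor at a time and applying Cauchy–Schwarz gives
$$|\Psi-\Phi|\le\sum_{t'<t}\sigma_{t'}\sigma_t\le\frac m2\sum_t\sigma_t^2\le-m\ln|\Phi| .$$
If $|\Phi|\ge1/2$, this yields $|\Psi-\Phi|\le2m(1-|\Phi|)$. If $|\Phi|<1/2$, the same bound follows from $|\Psi-\Phi|\le2$. Now apply (1) to $\Psi$ and use $1-|\Phi|\le1-\Re\Phi$. ∎

Fix the seed, and let the inputs be i.i.d. signs with mean $\mu$. Set $B=32nNP$ for part (a), and $B=\infty$ for the open-loop aggregators of part (b). Let $p_\mu$ be the density on $\mathbb C^N$ of the sub-probability measure
$$\mathcal A\mapsto\mathbb E_\mu\big[e^{-\sum_i\mathcal E_i/B}\,\mathbf 1\{\mathbf y\in\mathcal A\}\big].$$
The exponential weight controls the energy under feedback and factors over devices.

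**Lemma B.2.** *For $0\le\mu\le1$, $\int(\sqrt{p_\mu}-\sqrt{p_{-\mu}})^2\,d\mathbf y\le CI\mu^2$.*

*Proof.* *Step 1: product form.* The noise density equals $\pi^{-1}\mathbb E_\tau e^{-\mathrm j\Re(\tau z)}$ with $\tau\sim\mathcal{CN}(0,4)$. For fixed $\mathbf y$, the symbols of a device depend only on its input and private randomness. Multiplying the conditional densities of the $N$ outputs gives
$$p_\mu(\mathbf y)=\pi^{-N}\,\mathbb E_{\boldsymbol\tau}\Big[e^{-\mathrm j\Re\sum_t\tau_ty_t}\prod_{i=1}^n(a_i+\mu b_i)\Big]. \tag{3}$$
Here $a_i=\mathbb EU_i$ and $b_i=\mathbb E[v_iU_i]$, where $U_i=e^{-\mathcal E_i/B}\prod_t\varphi(\tau_tx_{i,t})$. These two expectations are over a uniform sign $v_i$ and the private randomness, with $\mathbf y$ and $\boldsymbol\tau$ fixed.

*Step 2: complex $\mu$.* Drop the index $i$, and put $\delta=1-|a|^2$. Since $|a\pm b|\le1$,
$$|b|^2+2|\Re(b\bar a)|\le\delta .$$
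Let primes denote an independent copy, and set $w=U\overline{U'}$. Then $\mathbb E(1-\Re w)=\delta$ and $\mathbb E[vw]=b\bar a$.

Write $w=e^{-g}\Phi$, where $g=(\mathcal E+\mathcal E')/B$ and $\Phi$ is a product of $2N$ values of $\varphi$. Their arguments sum to $\sum_t\tau_t(x_t-x'_t)$. Lemma B.1 and the bound $e^{-g}(1-\Re\Phi)\le1-\Re w$ give
$$|\Im w|\le6N(1+K)(1-\Re w)+\frac Kn+\frac{2K\|\boldsymbol\tau\|^2}{nP}\,e^{-g}(\mathcal E+\mathcal E').$$
If $B=32nNP$, then $ge^{-g}\le1-e^{-g}\le1-\Re w$, so the last term has mean at most $64KN\|\boldsymbol\tau\|^2\delta$. In the open-loop case, its mean is at most $4KN\|\boldsymbol\tau\|^2/n$. Thus, whenever $\|\boldsymbol\tau\|^2\le R$,
$$|\Im(b\bar a)|\le M(\delta+1/n),\qquad M=64N(1+K)(1+R).$$
Let $r=1/(8M)$. For complex $\mu$ with $|\mu|\le2r$,
$$|a+\mu b|^2\le1-\delta+|\mu|\delta+2|\mu|M(\delta+1/n)\le1+\frac1{2n}.$$
The product in (3) then has modulus at most $2$. For real $\mu\in[-1,1]$, it has modulus at most $1$ for every $\boldsymbol\tau$.

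*Step 3: truncation.* Given the symbols at time $t$, we have $\mathbb E|y_t|^2\le1+n\sum_i|x_{i,t}|^2$. When $B$ is finite, keep only the time-$t$ part of the weight and use $xe^{-x/B}\le B$. When $B=\infty$, use the power constraint. In both cases,
$$\int\|\mathbf y\|^2p_\mu\,d\mathbf y\le NA,\qquad A=1+32n^2NP .$$
Set $\epsilon=n^{-3}$, $W=(eA/\epsilon)^N$ and $R=8\ln(2^NW/\epsilon)$. The ball $\|\mathbf y\|^2\le NA/\epsilon$ has volume at most $\pi^NW$, and $p_\mu$ has mass at most $\epsilon$ outside it. Also, $\Pr(\|\boldsymbol\tau\|^2>R)\le2^Ne^{-R/8}=\epsilon/W$.

Let $\tilde p_\mu$ be (3) restricted to this ball and to $\|\boldsymbol\tau\|^2\le R$. It is a polynomial in $\mu$, and
$$\|p_\mu-\tilde p_\mu\|_1\le2\epsilon\quad(\mu\in[-1,1]),\qquad \|\tilde p_\mu\|_1\le2W\quad(\mu\in\mathbb C,\ |\mu|\le2r).$$
Both $\ln W$ and $R$ are $\mathcal O(N\ell)$, so $r^{-2}\le CSN^4\ell^2$.

*Step 4: smoothness.* Expand $p_\mu=\sum_{m=0}^nc_m(\mathbf y)\mathsf T_m(\mu/r)$ in Chebyshev polynomials. For $m\ge1$, $c_m$ is twice the coefficient of $\zeta^m$ in $p_{r(\zeta+1/\zeta)/2}$, and $c_0$ is the constant coefficient. Cauchy's formula on $|\zeta|=1$, and on $|\zeta|=2$ for $\tilde p$, gives
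$$\|c_m\|_1\le\min\{2,\ 4W2^{-m}+4\epsilon\}.$$
Hence $F=\sum_m(1+m^2)|c_m|$ satisfies $\int F\,d\mathbf y\le C(N\ell)^3$.

Since $|\mathsf T_m''|\le3m^2$ on $[-\frac12,\frac12]$, we have $p_\mu\le F$ and $|\partial_\mu^2p_\mu|\le3F/r^2$ for $|\mu|\le r/2$. For $|\mu|,|t|\le r/4$, it follows that
$$0\le p_{\mu+t}\le p_\mu+t\,\partial_\mu p_\mu+\tfrac32t^2F/r^2 .$$
Taking $t=\pm\frac r4\sqrt{p_\mu/F}$ gives the Glaeser-type bound $|\partial_\mu p_\mu|\le5\sqrt{p_\mu F}/r$. At a zero of $p_\mu$, the derivative vanishes by non-negativity.

Thus $\sqrt{p_\mu}$ is $(3\sqrt F/r)$-Lipschitz on $[-r/4,r/4]$. Integrating over $\mathbf y$ proves the lemma for $\mu\le r/4$. For larger $\mu$, the integral in the lemma is at most $2$, and the claim follows from $r^{-2}\le CI$. ∎

We use the two-point bound. If the observations under $\pm\mu$ have total variation distance at most $1/2$, then every estimator of the mean has mean squared error at least $\mu^2/4$ under one of them.

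*Part (a).* Averaged over the seed, the weight removes mass at most $\sum_i\mathbb E\,\mathcal E_i/B\le1/32$. By Lemma B.2 and Cauchy–Schwarz, the two laws of the seed and outputs have $L^1$ distance at most $1/16+2\mu\sqrt{CI}$. Take $\mu=c/\sqrt I$ and apply the two-point bound. The claim follows because, under either mean, $\hat v$ estimates that mean with mean squared error at most $2\,\mathrm{MSE}+2/n$.

*Part (b).* Given the seed and earlier outputs, Lemma B.2 shows that one iteration has Hellinger affinity at least $1-CI\mu^2/2$. By backward induction, the full transcript has affinity at least $1-CT'I\mu^2/2$. Take $\mu=c/\sqrt{T'I}$. Since $f'(\hat\theta)=\psi'(\hat\theta)-\mu$, the two-point bound applied to $\psi'(\hat\theta)$ proves the claim. ∎

### C. Proof of Theorem V.1(a)–(c)

For every zero-mean law, there is $r_0>0$ such that
$$|\beta(\xi)|\le5\gamma(\xi)\qquad\text{for }|\xi|\le r_0. \tag{4}$$
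To see this, let $X=\Re(h\xi)$. Then $|\beta|=|\mathbb E(\sin X-X)|\le\mathbb EX^2/2$. The quadratic forms $\mathbb E[X^2;|h|\le H]$ increase to $\mathbb EX^2$ and vanish on its kernel. For some finite $H$, they therefore dominate $\mathbb EX^2/2$ for all $\xi$. For $|\xi|\le\pi/H$, the inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives $\gamma\ge\mathbb EX^2/\pi^2$, which proves (4).

For a finite-state law, let $\mathbf x(\xi)=\Re(\boldsymbol\chi\xi)/(2\pi)$. Its range is a subspace $\mathcal V\subseteq\mathbf p^\perp$. Write $\mathbf x=\mathbf z+\mathbf e$, where $\mathbf z$ is a nearest integer vector. Then $\|\mathbf z\|\le2\|\mathbf x\|\le C|\xi|$ and $\mathbf p\cdot\mathbf e=-\mathbf p\cdot\mathbf z$. Moreover,
$$\gamma\asymp\|\mathbf e\|^2,\qquad|\beta|\le C\|\mathbf e\|,\qquad\beta=-2\pi\,\mathbf p\cdot\mathbf z+\mathcal O(\|\mathbf e\|^2).$$
If $\mathbf p\cdot\mathbf z=0$, the ratio in (1) is $\mathcal O(1)$. Otherwise $\mathbf z\ne\mathbf 0$, and the ratio is at most
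$$C\min\big\{1/\|\mathbf e\|,\ \sqrt{nP}/\|\mathbf z\|\big\}. \tag{5}$$

*Part (a).* Symmetry gives $\beta\equiv0$. If $\nu$ has a component with a density, then $\gamma$ is continuous and positive away from $0$. By the Riemann–Lebesgue lemma, it is bounded away from zero on $|\xi|\ge r_0$, and (4) covers the remaining $\xi$. If the probabilities have common denominator $D$, then $\mathbf p\cdot\mathbf z\neq0$ forces $\|\mathbf e\|\ge1/D$, so (5) is bounded.

*Part (b).* Let $\alpha=2^{1/3}$, so that $\mathbf p=(\alpha-1)(1,\alpha,\alpha^2)$. A nonzero algebraic integer $z_1+z_2\alpha+z_3\alpha^2$ has field norm at least $1$ in modulus. Its two other conjugates are $\mathcal O(\|\mathbf z\|)$. Hence $\|\mathbf e\|\ge|\mathbf p\cdot\mathbf z|\ge c\|\mathbf z\|^{-2}$, and (5) is at most $C(nP)^{1/3}$. Together with $K\le\sqrt{n/2}$, this gives the upper bound.

For the lower bound, write $(\alpha-1)^l=z_1+z_2\alpha+z_3\alpha^2$ with $l\ge1$. Put $\delta=\mathbf p\cdot\mathbf z=(\alpha-1)^{l+1}<1/4$. The number $\alpha-1$ has norm $1$, so its complex conjugates have modulus $(\alpha-1)^{-1/2}$. The vector $\mathbf z$ is a fixed linear function of the three conjugates of $(\alpha-1)^l$, and therefore $\|\mathbf z\|\le C\delta^{-1/2}$.

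Non-collinearity gives $\mathcal V=\mathbf p^\perp$. Hence some $\xi$ with $|\xi|^2\le C/\delta$ satisfies $\mathbf x(\xi)=\delta\mathbf 1-\mathbf z$. For this $\xi$, we have $\varphi(\xi)=e^{2\pi\mathrm j\delta}$, so
$$K\ge\frac{c\,\delta}{\delta^2+1/n+1/(\delta nP)} .$$
Choosing $l$ so that $\delta\asymp\max\{n^{-1/2},(nP)^{-1/3}\}$ gives $K\ge c/\delta$.

*Part (c).* We use standard arguments from metric Diophantine approximation [18]. If $\mathbf p$ had a uniform direction on the whole sphere, $\mathcal V$ would be a uniformly random plane. Restricting to the positive orthant multiplies probabilities by at most $2^k$. With $\Pi$ the orthogonal projection onto $\mathcal V$,
$$\Pr(\|\Pi\mathbf z\|\le t\|\mathbf z\|)\le Ct^2,\qquad\Pr(\operatorname{dist}(\mathbf z,\mathcal V)\le t\|\mathbf z\|)\le Ct^{k-2}.$$
By the Borel–Cantelli lemma, almost surely, for every $\eta>0$ there is $c>0$ such that all nonzero $\mathbf z\in\mathbb Z^k$ satisfy
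$$\|\Pi\mathbf z\|\ge c\|\mathbf z\|^{-(k-2)/2-\eta},\qquad\operatorname{dist}(\mathbf z,\mathcal V)\ge c\|\mathbf z\|^{-2/(k-2)-\eta}. \tag{6}$$
Since $\|\mathbf e\|\ge\operatorname{dist}(\mathbf z,\mathcal V)$, balancing the terms of (5) gives $K\le n^{1/k+\mathcal O(\eta)}$ for large $n$.

For the lower bound, let $\delta=n^{-1/k}$ and $A=\delta^{-(1+\eta)((k-2)/2+\eta)-\eta}$. Let $F$ be a smooth probability density on $\mathbb R^k/\mathbb Z^k$, obtained by scaling a fixed bump into $[\delta,2\delta]^k$. Let $\mathbf X$ have a smooth density supported in the unit disc of $\mathcal V$. Then
$$\mathbb EF(A\mathbf X)=1+\sum_{\mathbf z\ne\mathbf 0}\hat F(\mathbf z)\,\mathbb Ee^{2\pi\mathrm jA\mathbf z\cdot\mathbf X}.$$
For every $m$, each term is at most $C_m(1+\delta\|\mathbf z\|)^{-m}(1+A\|\Pi\mathbf z\|)^{-m}$ in modulus. For $\|\mathbf z\|\le\delta^{-1-\eta}$, use the second factor, since (6) gives $A\|\Pi\mathbf z\|\ge c\delta^{-\eta}$. For larger $\mathbf z$, use the first factor. For large $m$, the sum is $\mathcal O(\delta^{\eta m-k(1+\eta)})=o(1)$.

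The expectation is therefore positive for large $n$. Hence some $\xi$ with $|\xi|\le CA$ has $\mathbf x(\xi)\in\mathbb Z^k+[\delta,2\delta]^k$. For this $\xi$, we have $\beta\asymp\delta$, $\gamma\asymp\delta^2$ and $|\xi|^2/n\le\delta^{2-\mathcal O(\eta)}$. Thus $K\ge n^{1/k-\mathcal O(\eta)}$. Letting $\eta\to0$ completes the proof. ∎

### D. Proof of Theorem V.1(d)

Let $\rho(\xi)=\sqrt{2\gamma(\xi)}=\|1-e^{\mathrm j\Re(h\xi)}\|_{L^2}$. This function is even and subadditive, while $\beta$ is odd and $|\beta|\le\rho$. The identity $VV'-V-V'+1=(1-V)(1-V')$ gives $|\beta(\xi+\xi')-\beta(\xi)-\beta(\xi')|\le\rho(\xi)\rho(\xi')$. By induction,
$$\Big|\beta\Big(\sum_t\xi_t\Big)-\sum_t\beta(\xi_t)\Big|\le\frac12\Big(\sum_t\rho(\xi_t)\Big)^2. \tag{7}$$

If part (d) fails, then $K\ge n^{1/3+\eta}$ for some $\eta\in(0,1)$ and all large $n$. We combine maximizers from many scales to produce a point that violates (4).

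*Choosing the scales.* Fix a small $\beta_0>0$. Given $\beta_{l-1}$, let $\xi_l$ maximize (1) for $n=\lceil\beta_{l-1}^{-3}\rceil$, with $\beta_l=\beta(\xi_l)>0$. Write $\rho_l=\rho(\xi_l)$ and $A_l=\beta_{l-1}^{-3\eta}$. Since $K\ge A_l/\beta_{l-1}$ and $1/n\ge\beta_{l-1}^3/2$,
$$\rho_l^2\le\frac{2\beta_l\beta_{l-1}}{A_l},\qquad\beta_{l-1}^2\Big(1+\frac{|\xi_l|^2}{P}\Big)\le\frac{2\beta_l}{A_l}. \tag{8}$$
Take $\beta_0$ small enough that $A_1\ge8$. Then (8) and $\beta_l\le\rho_l$ give, inductively,
$$\beta_{l-1}^2\le\beta_l\le2\beta_{l-1}^{1+3\eta}\le\beta_{l-1}/2 .$$
So $\beta_l$ decays doubly exponentially, and $A_l\ge\max\{A_1,\beta_l^{-\eta}\}$. With $c_l=\beta_{l-1}/(4\beta_l)$, (8) also yields
$$c_l\rho_l^2\le\beta_l/A_1^2,\qquad c_l^2|\xi_l|^2\le P\beta_l^{\eta-1}. \tag{9}$$

*Finding a small combination.* Consider the points $\sum_{l=1}^Hm_l\xi_l$ with integers $0\le m_l\le c_l$. There are at least $\prod_lc_l=4^{-H}\beta_0/\beta_H$ coefficient vectors. By (9), the points lie in a disc that can be covered by $\mathcal O(H^2\beta_H^{\eta-1})$ sets of diameter $r_0$.

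Since $4^HH^2\beta_H^\eta\to0$, two coefficient vectors give points in the same set for large $H$. Their difference, with a suitable sign, is
$$\zeta=\sum_{l=i}^Hm_l\xi_l,\qquad|\zeta|\le r_0,\qquad m_i\ge1,\qquad|m_l|\le c_l .$$

*The contradiction.* Put $b=m_i\beta_i>0$. For $l>i$, we have $|m_l|\beta_l\le\beta_{l-1}/4\le2^{i-l-1}b$. Hence $\sum_lm_l\beta_l\ge b/2$. By (9),
$$\Sigma:=\sum_l|m_l|\rho_l\le\frac1{A_1}\sum_l\sqrt{|m_l|\beta_l}\le\frac{3\sqrt b}{A_1}.$$
Inequality (7) gives $\beta(\zeta)\ge b/2-\Sigma^2/2$, whereas (4) gives $\beta(\zeta)\le\frac52\rho(\zeta)^2\le\frac52\Sigma^2$. Therefore
$$b/2\le3\Sigma^2\le27b/A_1^2\le27b/64,$$
which is impossible. ∎
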